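# Exact Shapley Fairness with a Near-Optimal Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Shapley value* (SV) is chosen in machine learning for its fairness axioms, but sampled SV estimates violate them. Zhou et al. (2023) therefore relaxed the axioms to hold approximately and with high probability. We show that nullity, symmetry and weak desirability need neither relaxation. Our estimator satisfies them *exactly, on every run and for every utility function*. For $n$ players and utilities in $[0,1]$, it estimates every SV to error $\epsilon$ with $\tilde O(\epsilon^{-2}+n/\epsilon)$ evaluations, and we prove that both terms are necessary. For $\epsilon\le 1/n$ and failure probability $\delta$, its budget is $O(\epsilon^{-2}\log(n/\delta))$, the optimal order even without a fairness requirement. In the finite-variance setting of Zhou et al., it strengthens their guarantee while reducing the budget from $O(n^2\epsilon_1^{-2}\delta^{-1})$ to $\tilde O(n\epsilon_1^{-2}\log(1/\delta))$. Strict desirability, in contrast, requires exponentially many evaluations.

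## 1 Introduction

The SV is a standard way to price training data, reward collaborators and attribute predictions to features. Let $N=\{1,\dots,n\}$ be the players and $v:2^N\to\mathbb R$ a utility function. The SV of player $i$ is

$$\phi_i=\mathbb E[\sigma_i],\qquad \sigma_i=v(P_i\cup\{i\})-v(P_i),\tag{1}$$

where $P_i$ is the set of predecessors of $i$ in a uniformly random order. This expectation involves exponentially many coalitions, so in practice it is replaced by an estimate $\varphi_i$.

Zhou et al. (2023) pointed out that estimation undermines the reason for choosing the SV: two identical training examples can receive different prices. Their main result (Proposition 1 and Corollary 1 of that paper) makes the axioms hold up to a relative error $\epsilon_1$ and an absolute error $\epsilon_2$, with probability $1-\delta$, using $O(n^2\epsilon_1^{-2}\delta^{-1})$ evaluations. Later estimators need far fewer evaluations (Li and Yu 2024; Li, Yu and Low 2026), but their fairness is still approximate.

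*(i) Can an accurate estimator satisfy the axioms exactly?* The obstacle is that confirming that two players are symmetric takes exponentially many evaluations. Refuting it takes only two. We therefore pay one player more than another only after seeing a coalition to which the first contributes more.

*(ii) What is the smallest budget that permits this?* A long chain of unrefuted comparisons can force players with very different SVs to be paid equally. We show that the probability of refuting a comparison obeys a triangle inequality. This lets us break all such chains with a number of evaluations that is nearly linear in $n$.

Our contributions are as follows.

- For bounded utilities, we determine the budget of exact fairness to be $\tilde\Theta(\epsilon^{-2}+n/\epsilon)$ (Proposition 2).
- Under the variance condition of Zhou et al., we obtain their guarantee together with exact fairness at a nearly linear budget. A lower bound matches it up to logarithms for large $n$ (Proposition 3).
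- We give a repair that applies to any estimator and can also enforce efficiency. For $\epsilon\le1/n$ its budget is optimal up to a constant (Proposition 4 and Corollary 1).

## 2 Preliminaries

Throughout, $n\ge3$ and $0<\delta\le1/8$. We write $S+i$ and $S-i$ for adding and removing a player. An estimator is a randomised, adaptive algorithm that evaluates a deterministic $v$ exactly. Its *budget* is its worst-case number of evaluations. A tilde hides factors polylogarithmic in $n$, and also in $1/\delta$ when $\delta$ is not shown.

**Fairness of SV.** Below, $C$ ranges over coalitions that omit the named players.

- **F1. Nullity.** If $v(C+i)=v(C)$ for all $C$, then $\varphi_i=0$.
- **F2. Symmetry.** If $v(C+i)=v(C+j)$ for all $C$, then $\varphi_i=\varphi_j$.
- **F3. Strict desirability.** If $v(C+i)\ge v(C+j)$ for all $C$, strictly for some $C$, then $\varphi_i>\varphi_j$.
- **F3′. Weak desirability.** If $v(C+i)\ge v(C+j)$ for all $C$, then $\varphi_i\ge\varphi_j$.

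The SV satisfies all four. It is also *efficient*: $\sum_i\phi_i=v(N)-v(\emptyset)$.

**Probably approximate fairness.** Let $\xi=\epsilon_2/\epsilon_1>0$. Zhou et al. derive their relaxed axioms from the condition

$$|\varphi_i-\phi_i|\le\epsilon_1(|\phi_i|+\xi)\quad\text{for all } i\in N.\tag{A0}$$

An estimator that satisfies (A0) with probability $1-\delta$ is thus $(\epsilon_1,\epsilon_2,\delta)$-Shapley fair in their sense. Their budget depends on the *invariabilities* $r_i=(|\phi_i|+\xi)^2/\mathbb V[\sigma_i]$, which their asymptotic bounds treat as constants. Their bounds for independent and for dependent estimates both have order $n^2\epsilon_1^{-2}\delta^{-1}$, because $1-(1-\delta)^{1/n}=\Theta(\delta/n)$.

**Sampling-based estimations.** Permutation sampling (Castro, Gómez and Tejada 2009) satisfies F1 but not F2. Reusing each coalition for all players is faster (Kolpaczki et al. 2024; Li and Yu 2024), but in general loses F1 as well. For bounded utilities, this approach reaches Euclidean error $\epsilon$ with $O(n\epsilon^{-2}\log(1/\delta))$ evaluations (Li, Yu and Low 2026). It reaches error $\epsilon$ in every coordinate with $O(\epsilon^{-2}\log(n/\delta))$ evaluations, as recalled in App. B.4.

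The closest work on exact axioms is recent. Zhou, Mee, Zhou and Zheng (2026) obtain symmetry from permutation-invariant designs, show that these consist of complete coalition-size layers, and consequently relax symmetry. Hiraki et al. (2026) satisfy nullity and symmetry using $2n+2$ fixed coalitions, which cannot give small error on every bounded game. Ushioda, Tanaka and Matsui (2021) exploit the order of the players in weighted majority games, where it is known from the weights. We know of no earlier estimator that combines F1, F2 and F3′ with worst-case accuracy at a polynomial budget.

We use the standard *median-of-means* bound (Jerrum, Valiant and Vazirani 1986). The mean of a variable with variance at most $s^2$ can be estimated to error $z$, with failure probability $\delta$, from $O((1+s^2/z^2)\log(1/\delta))$ independent samples.

## 3 Exact Fairness for Shapley Value Estimates

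### 3.1 Fairness Axioms without Error Terms

Add a null player $0$ by setting $N_0=N+0$ and $v(S+0)=v(S)$. Evaluating either of $S$ and $S+0$ counts as evaluating both. For $i,j\in N_0$, write $i\succeq j$ if $v(C+i)\ge v(C+j)$ for all $C\subseteq N_0-i-j$.

**Definition 1 (Exact Shapley Fairness).** A vector $\varphi$, extended by $\varphi_0=0$, is *fair* if $i\succeq j$ implies $\varphi_i\ge\varphi_j$ for all $i,j\in N_0$. An estimator is *exactly fair* if its output is fair for every $v$ and on every run.

A fair vector satisfies F1, F2 and F3′. It also never assigns a negative value to a player whose marginal contributions are all nonnegative. The remaining axiom is out of reach.

**Proposition 1.** *An estimator that satisfies F3 with probability at least $2/3$ on every $\{0,1\}$-valued game has budget at least $2^n/24$.*

All proofs are in App. B.

### 3.2 Budget Complexity of Exact Fairness

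Let $m^*(n,\epsilon,\delta)$ be the least budget of an exactly fair estimator such that $\Pr[\|\varphi-\phi\|_\infty\le\epsilon]\ge1-\delta$ for every $v:2^N\to[0,1]$.

**Proposition 2 (Bounded Utilities).** *For $0<\epsilon\le1/14$,*

$$m^*=O\!\left(\Big(\frac1{\epsilon^2}+\frac n\epsilon\log^3(2+n\epsilon)\Big)\log\frac n\delta\right).$$

*If moreover $\epsilon^{-2}\ln(n^2/\delta)\le2^{n/4}$, then*

$$m^*=\Omega\!\left(\frac1{\epsilon^2}\log\frac n\delta+\frac n\epsilon\right).$$

Some side condition is unavoidable, since $2^n$ evaluations always suffice. The first term of the lower bound is the ordinary cost of estimation and applies to every estimator. The second is the cost of fairness, and F2 alone forces it.

The next result uses the setting of Zhou et al. and does not bound $v$.

**Proposition 3 (Bounded Invariability).** *Let $0<\epsilon_1\le1$ and $\xi,r>0$, with $\rho:=r\epsilon_1^2\le1$. There is an exactly fair estimator with budget*

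$$O\!\left(\frac n\rho\,\log^3(2+n\rho)\,\log\frac n\delta\right)$$

*that satisfies (A0) with probability at least $1-\delta$ whenever $\min_i r_i\ge r$. If $\epsilon_1\le1/4$, $\rho\le1/16$ and $n\ge\rho^{-2}$, every such estimator has budget $\Omega(n/\rho)$.*

Median-of-means alone gives (A0) with budget $O(n\rho^{-1}\log(n/\delta))$. Proposition 3 shows that exact fairness costs at most a polylogarithmic factor more.

When $n^2$ evaluations are affordable, any estimate can be repaired with almost no loss of accuracy.

**Proposition 4 (Repair and Efficiency).** *Let $v:2^N\to[0,1]$, $x\in\mathbb R^N$ and $0<\eta\le1$. With $O(n^2+n\eta^{-1}\log(n/\delta))$ evaluations, one can compute vectors $\varphi$ and $\psi$ with the following properties. On every run, both are fair and $\psi$ is efficient. With probability at least $1-\delta$,*

$$\|\varphi-\phi\|_\infty\le\|x-\phi\|_\infty+\eta,\qquad \|\psi-\phi\|_\infty\le2\|x-\phi\|_\infty+4\eta.$$

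*The fairness and efficiency claims hold for unbounded $v$ too.*

**Corollary 1.** *Under both conditions of Proposition 2, if $\epsilon\le1/n$ then $m^*=\Theta(\epsilon^{-2}\log(n/\delta))$. This remains true if efficiency is also required on every run.*

Finally, the linear dependence on $n$ in Proposition 2 comes from requiring fairness on every run.

**Proposition 5 (Probably Exact Fairness).** *For $v:2^N\to[0,1]$ and $0<\epsilon\le1$, a budget of $O(\epsilon^{-3}\log^3(2/\epsilon)\log(n/\delta))$ suffices to output a vector that, with probability at least $1-\delta$, is fair and satisfies $\|\varphi-\phi\|_\infty\le\epsilon$.*

## 4 Fairness via Witness-Guided Repair

Our estimator computes a pilot estimate $x$, sets $x_0=0$, collects comparisons between players, and then adjusts $x$. The pseudo-code is in App. A.

### 4.1 Fair Payoffs using Witnesses

For distinct $i,j\in N_0$, a *witness* for $(i,j)$ is a set $C\subseteq N_0-i-j$ such that $C+i$ and $C+j$ have both been evaluated and $v(C+i)>v(C+j)$. The arc $i\to j$ is *closed* if it has a witness and *open* otherwise. Further evaluations never reopen an arc.

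Write $i\rightsquigarrow j$ if an open path, possibly empty, leads from $i$ to $j$. The *envelope* of $x$ is

$$\varphi_i=\operatorname{median}(\mathrm{lo}_i,0,\mathrm{hi}_i),\qquad \mathrm{lo}_i=\min_{j:\,i\rightsquigarrow j}x_j,\qquad \mathrm{hi}_i=\max_{j:\,j\rightsquigarrow i}x_j.\tag{2}$$

Such minima and maxima are familiar from isotonic regression in the maximum norm (Ubhaya 1974).

**Lemma 1.** *Whatever coalitions have been evaluated, the envelope satisfies $\varphi_0=0$ and $\mathrm{lo}_i\le\varphi_i\le\mathrm{hi}_i$. It is nondecreasing along open arcs, and it is fair.*

It remains to choose the evaluations so that the envelope stays close to $x$.

For $A\subseteq N_0$, let $\mu_A$ be the law of the following random subset: draw $p$ uniformly from $[0,1]$, then include each element of $A$ independently with probability $p$. This is the representation of Owen (1972). The subset has uniformly distributed size, its intersection with any $A'\subseteq A$ has law $\mu_{A'}$, and $P_i\sim\mu_{N-i}$.

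**Definition 2 (Witness Rate).** For $i\ne j$, let $\Delta_{ij}=v(C+i)-v(C+j)$ with $C\sim\mu_{N_0-i-j}$. The *witness rate* is $d(i,j)=\Pr[\Delta_{ij}>0]$. Set $d(i,i)=0$.

This is a directed, Shapley-weighted relative of the symmetric influence of Blais, Weinstein and Yoshida (2012).

**Lemma 2.** *For players in $N_0$:*

*(a) $d(i,k)\le d(i,j)+d(j,k)$.*

*(b) $\mathbb E[\Delta_{ij}]=\phi_i-\phi_j$ and $\mathbb V[\Delta_{ij}]^{1/2}\le\mathbb V[\sigma_i]^{1/2}+\mathbb V[\sigma_j]^{1/2}$. In particular, $\phi_i-\phi_j\le d(i,j)$ if $v$ takes values in $[0,1]$.*

### 4.2 Breaking Open Paths via Repeated Halving

Sampling quickly closes the arcs with a large witness rate. However, an open path can still descend far in many small steps.

To cut such paths, we find a band of players that they must all cross, and narrow it repeatedly. Each round at least halves the number of players in the band and roughly doubles the number of samples per player. Every round therefore obeys the same cost bound. The bands are level sets of a shortest-path distance, as in region growing (Leighton and Rao 1999).

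Once the band is small, we make its open arcs transitive. This step turns the classical transitivity of desirability (Isbell 1958; Maschler and Peleg 1966) into a query procedure.

**Proposition 6.** *Let $x\in\mathbb R^{N_0}$ with $x_0=0$, let $\gamma:\mathbb R\to\mathbb Z$ be nondecreasing, and let $0<\eta\le1$. On every run, Repair$(x,\gamma,\eta,\delta)$ returns a fair vector $\varphi$ using $O(n\eta^{-1}\log^3(2+n\eta)\log(n/\delta))$ evaluations. Suppose that*

$$\gamma(x_i)\ge\gamma(x_j)+2\ \Longrightarrow\ d(i,j)\ge\eta\qquad\text{for all }i,j\in N_0.\tag{3}$$

*Then, with probability at least $1-\delta$, $|\gamma(\varphi_i)-\gamma(x_i)|\le1$ for all $i$.*

A uniform grid $\gamma$ gives the upper bound of Proposition 2. A logarithmic grid gives that of Proposition 3.

## 5 Discussion and Conclusion

Nullity, symmetry and weak desirability can be guaranteed outright, so that only the accuracy of an SV estimate is probabilistic. We determined the budget for doing so up to a constant when $\epsilon\le1/n$, and up to logarithmic factors otherwise. The running time is polynomial in $n$ and the budget.

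Our estimators are in general biased and nonlinear in $v$. We have not optimised constants or run experiments. Three questions remain open:

- What are the exact logarithmic factors on the $n/\epsilon$ term?
- Does efficiency require the $n^2$ term in Proposition 4?
- Can $\epsilon^{-3}$ in Proposition 5 be reduced?

## Appendix A: Algorithm Pseudo-code

Given $\eta$ and $\delta$, set

$$\Lambda=\ln\frac{2(n+1)^4}{\delta},\qquad K=\lceil\log_2(2+n\eta)\rceil,\qquad \alpha=\frac1{14K}.$$

Note that $K\le n$ and $2^K\ge(n+1)\eta$. All random draws are fresh.

**Star$(B)$.**

1. Draw $p$ and $S\sim\mu_{N_0}$. Evaluate $v(S\triangle\{i\})$ for every $i\in B$.
2. For distinct $i,j\in B$, let $C=S-i-j$. Set $X_{ij}=1/(p^2+(1-p)^2)$ if $S$ contains both or neither of $i,j$ and $v(C+i)>v(C+j)$. Otherwise set $X_{ij}=0$.

If $S$ contains both or neither of $i,j$, then step 1 evaluates $C+i$ and $C+j$. Hence $X_{ij}>0$ implies that $i\to j$ is closed.

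**Close$(B)$.** While there are distinct $i,j,k\in B$ with $i\to j$ and $j\to k$ open but $i\to k$ closed:

1. Take a witness $C$ for $(i,k)$.
2. Evaluate $C+j$ if $j\notin C$. Otherwise evaluate $C-j+i+k$.

**Separate$(B,H,L)$**, for disjoint $H,L\subseteq B$.

1. Set $w=\eta$.
2. Repeat $K$ times:
   - If $H$ or $L$ is empty, return.
   - Run Star$(B)$ $\lceil45\Lambda/(\alpha^2w)\rceil$ times. Let $\bar X_{ij}$ be the average of $X_{ij}$, and set $u(i,j)=(\bar X_{ij}+\alpha w/3)/(1-\alpha/3)$.
   - Let $f(i)$ be the shortest-path distance from $i$ to $L$ in the complete digraph on $B$ with lengths $u$.
   - Among the open intervals $(0,w/2)$ and $(w/2,w)$, choose $(a,b)$ so that $B'=\{i\in B:a<f(i)<b\}$ has at most $|B|/2$ elements.
   - Set $H\leftarrow\{i\in B':f(i)\ge b-\alpha w\}$ and $L\leftarrow\{i\in B':f(i)\le a+\alpha w\}$.
   - Set $B\leftarrow B'$ and $w\leftarrow(1-7\alpha)w/2$.
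3. Run Star$(B)$ $\lceil2\Lambda/w\rceil$ times, then run Close$(B)$.

**Repair$(x,\gamma,\eta,\delta)$.** Give each $i\in N_0$ the *label* $g_i=\gamma(x_i)$.

1. Run Star$(N_0)$ $\lceil2\Lambda/\eta\rceil$ times.
2. For each integer $\ell$ such that $H=\{i:g_i=\ell+1\}$ and $L=\{i:g_i=\ell-1\}$ are both nonempty, run Separate$(\{i:|g_i-\ell|\le1\},H,L)$.
3. Return the envelope (2).

## Appendix B: Proofs and Derivations

### B.1 Proof of Proposition 1

Let the budget be $m$, and run the estimator on the zero game. After exchanging the names of players 1 and 2 if necessary, $\Pr[\varphi_1>\varphi_2]\le1/2$. For some $C\subseteq N-1-2$, the coalition $C+1$ is evaluated with probability at most $m/2^{n-2}$.

In the game $v(S)=\mathbf 1[S=C+1]$, F3 requires $\varphi_1>\varphi_2$. The two runs agree unless $C+1$ is evaluated. Hence $2/3\le1/2+m/2^{n-2}$. ∎

### B.2 Proofs of Lemmas 1 and 2

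*Proof of Lemma 1.* We have $\mathrm{lo}_i\le x_i\le\mathrm{hi}_i$. This gives $\varphi_i\in[\mathrm{lo}_i,\mathrm{hi}_i]$, and also $\varphi_0=0$ because $x_0=0$.

If $i\to j$ is open, then $\mathrm{lo}_i\le\mathrm{lo}_j$ and $\mathrm{hi}_i\le\mathrm{hi}_j$, so $\varphi_i\le\varphi_j$. If $j\succeq i$, no witness for $(i,j)$ can exist, so $i\to j$ is open. ∎

*Proof of Lemma 2.* (a) We may assume that $i,j,k$ are distinct. Let $T=\{i,j,k\}$, and draw $p$ and $D\sim\mu_{N_0\setminus T}$. For $s\in T$, put $a_s=v(D+s)$ and $b_s=-v((D\cup T)-s)$. For distinct $s,t\in T$, conditioning on whether the third player is present gives

$$d(s,t)=\mathbb E\big[(1-p)\mathbf 1[a_s>a_t]+p\,\mathbf 1[b_s>b_t]\big].$$

Now use $\mathbf 1[a_i>a_k]\le\mathbf 1[a_i>a_j]+\mathbf 1[a_j>a_k]$ and the same inequality for $b$.

(b) Draw $p$ and $C\sim\mu_{N_0-i-j}$. With probability $p$, set $(Q_i,Q_j)=(C+j,C+i)$. Otherwise set $Q_i=Q_j=C$. Then $Q_i\sim\mu_{N_0-i}$ and $Q_j\sim\mu_{N_0-j}$, and in both cases

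$$\Delta_{ij}=[v(Q_i+i)-v(Q_i)]-[v(Q_j+j)-v(Q_j)].$$

The two brackets are distributed as $\sigma_i$ and $\sigma_j$, where $\sigma_0=0$. Taking expectations gives the mean, and the triangle inequality in $L^2$ gives the variance bound. For utilities in $[0,1]$, we also have $\Delta_{ij}\le\mathbf 1[\Delta_{ij}>0]$. ∎

### B.3 Proof of Proposition 6

**Lemma 3.** *Fix $w>0$ and distinct $i,j\in B$, and write $d=d(i,j)$.*

*(a) If $d\ge w$, then after $\lceil2\Lambda/w\rceil$ runs of Star$(B)$ the arc $i\to j$ is open with probability at most $e^{-\Lambda}$.*

*(b) In a round of Separate, except with probability $2e^{-\Lambda}$,*

$$d\le u(i,j)\le(1+\alpha)d+\alpha w.\tag{4}$$

*If $i\to j$ is still open after the round, then $u(i,j)\le\alpha w$.*

*Proof.* Given $p$, the event that $S$ contains both or neither of $i,j$ is independent of $C=S-i-j$. Its probability is $p^2+(1-p)^2\ge1/2$. Therefore

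$$0\le X_{ij}\le2,\qquad \mathbb E[X_{ij}]=d,\qquad \mathbb V[X_{ij}]\le2d,\qquad \Pr[X_{ij}>0]\ge d/2.$$

The last inequality proves (a).

For (b), let $t$ be the number of stars and $z=\alpha(d+w)/3$. Since $4d+4z/3\le5(d+w)$, Bernstein's inequality gives

$$\Pr[|\bar X_{ij}-d|>z]\le2\exp\Big(-\frac{tz^2}{4d+4z/3}\Big)\le2\exp\Big(-\frac{t\alpha^2w}{45}\Big)\le2e^{-\Lambda}.$$

Outside this event,

$$d\le u(i,j)\le d+\frac{2\alpha/3}{1-\alpha/3}(d+w)\le d+\alpha(d+w).$$

An open arc has $\bar X_{ij}=0$, which gives the final claim. ∎

**Lemma 4.** *Close$(B)$ uses at most $|B|^2$ evaluations. Afterwards, if an open path inside $B$ leads from $i$ to $k\ne i$, then $i\to k$ is open.*

*Proof.* Consider an iteration, so that $v(C+i)>v(C+k)$.

If $j\notin C$, then $v(C+i)>v(C+j)$ or $v(C+j)>v(C+k)$. So $C$ becomes a witness for $(i,j)$ or for $(j,k)$.

If $j\in C$, put $D=C-j$. Then $v(D+i+j)>v(D+i+k)$ or $v(D+k+i)>v(D+k+j)$. So $D+i$ becomes a witness for $(j,k)$, or $D+k$ becomes one for $(i,j)$.

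Each evaluation therefore closes a new arc in $B$, which bounds the cost. The second claim follows from the stopping condition by induction along a simple path. ∎

**Lemma 5.** *Separate$(B,H,L)$ always uses $O(|B|K^3\Lambda/\eta)$ evaluations. If $d\ge\eta$ on $H\times L$, then except with probability $(2K+1)(n+1)^2e^{-\Lambda}$ it leaves no open path from $H$ to $L$ inside $B$.*

*Proof.* Let $B_s,H_s,L_s,w_s$ be the values after $s$ rounds.

*Cost.* On every run, $|B_s|\le2^{-s}|B|$ and

$$w_s=2^{-s}\Big(1-\frac1{2K}\Big)^s\eta\ge2^{-s-1}\eta.$$

Thus $|B_s|/w_s\le2|B|/\eta$, and each of the at most $K+1$ batches of stars costs $O(K^2\Lambda|B|/\eta)$. Also $|B_K|\le(n+1)2^{-K}\le1/\eta$, so Close costs at most $|B_K|^2\le|B|/\eta$.

*Good event.* Apply Lemma 3 to each batch, conditionally on the past. Except with the stated probability, (4) holds for all pairs in all rounds, and the last batch closes every arc in $B_K$ with $d\ge w_K$. Assume this event.

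Consider a round that starts from $B_s,H_s,L_s$ and $w=w_s$. By the definition of a shortest-path distance,

$$f(i)-f(j)\le u(i,j)\quad\text{for distinct }i,j\in B_s.\tag{5}$$

*Claim 1: $d\ge w_s$ on $H_s\times L_s$ for every $s$ reached.* For $s=0$ this is the hypothesis. For $h\in H_{s+1}$ and $l\in L_{s+1}$, we have $f(h)-f(l)\ge w/2-2\alpha w>0$. By (5) and (4),

$$d(h,l)\ge\frac w2\cdot\frac{1-6\alpha}{1+\alpha}\ge\frac w2(1-7\alpha)=w_{s+1}.$$

*Claim 2: a path from $H_s$ to $L_s$ inside $B_s$ that is open at termination contains a subpath from $H_{s+1}$ to $L_{s+1}$ inside $B_{s+1}$.* We have $f=0$ on $L_s$. Since $u\ge d$, Lemma 2(a) and Claim 1 give $f\ge w$ on $H_s$. By (5) and Lemma 3(b), $f$ drops by at most $\alpha w$ along each arc of the path.

Take the first vertex of the path with $f\le a$, and the last vertex before it with $f\ge b$. There is at least one vertex strictly between them, because $\alpha w<b-a$. All such vertices lie in $B_{s+1}$. The first of them has $f\ge b-\alpha w$, and the last has $f\le a+\alpha w$. This proves Claim 2.

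Now suppose that an open path from $H$ to $L$ inside $B$ remains at termination. By Claim 2, no $H_s$ or $L_s$ is empty, so the procedure reaches step 3. Moreover, an open path inside $B_K$ leads from some $h\in H_K$ to some $l\in L_K$. By Lemma 4, $h\to l$ is open. But $d(h,l)\ge w_K$ by Claim 1, so the last batch closed this arc. This is a contradiction. ∎

*Proof of Proposition 6.* Fairness follows from Lemma 1. Each player takes part in at most three calls of Separate, so Lemma 5 gives the budget.

Assume (3). There are at most $n$ calls of Separate, and each meets the hypothesis of Lemma 5. So, except with probability

$$(n+1)^2\big(1+n(2K+1)\big)e^{-\Lambda}\le\delta,$$

step 1 closes every arc $i\to j$ with $g_i\ge g_j+2$, and all calls succeed. On this event, labels drop by at most one along an open arc.

Suppose an open path leads from a label at least $\ell+1$ to a label at most $\ell-1$. Take its first vertex with label at most $\ell-1$, and the last earlier vertex with label at least $\ell+1$. These labels are exactly $\ell-1$ and $\ell+1$, and every vertex in between has label $\ell$. The call of Separate for $\ell$ excludes such a subpath.

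Hence $i\rightsquigarrow j$ implies $g_j\ge g_i-1$. It follows that $\gamma(\mathrm{lo}_i)\ge g_i-1$ and $\gamma(\mathrm{hi}_i)\le g_i+1$. Lemma 1 and the monotonicity of $\gamma$ complete the proof. ∎

### B.4 Upper Bounds in Propositions 2 and 3

In both cases, the pilot and Repair are each allowed failure probability $\delta/2$.

**Pilot for bounded utilities.** This is a continuous form of the sampling scheme of Li and Yu (2024). Draw $p$ with density $1/(\pi\sqrt{p(1-p)})$, and include each player in $S$ independently with probability $p$. Put

$$\chi_i=\frac{\mathbf 1[i\in S]-p}{\sqrt{p(1-p)}},\qquad Y_i=\pi\big(v(S)-\tfrac12\big)\chi_i.$$

Then $\mathbb E[Y_i\mid p]=\pi\sqrt{p(1-p)}\;\mathbb E[v(S+i)-v(S-i)\mid p]$. Hence $\mathbb E[Y_i]=\phi_i$, and $\mathbb E[Y_i^2]\le\pi^2/4$.

One evaluation yields all the $Y_i$. So for $z\le1$, median-of-means and a union bound give $\|x-\phi\|_\infty\le z$ with $O(z^{-2}\log(n/\delta))$ evaluations.

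Given $p$, the $\chi_i$ are orthonormal. Bessel's and Jensen's inequalities therefore also give

$$\sum_i\phi_i^2\le\pi^2/4.\tag{6}$$

**Proposition 2.** Take $\eta=\epsilon/7$, a pilot with error at most $\eta$, and $\gamma(y)=\lfloor y/(3\eta)\rfloor$.

If $g_i\ge g_j+2$, then $x_i-x_j>3\eta$, so $d(i,j)\ge\phi_i-\phi_j>\eta$. Thus (3) holds. Proposition 6 gives $|\varphi_i-x_i|<6\eta$, and hence $|\varphi_i-\phi_i|\le\epsilon$. ∎

**Proposition 3.** Put $\theta=\epsilon_1/28$ and $a_i=|\phi_i|+\xi$, so that $\mathbb V[\sigma_i]\le a_i^2/r$. Apply median-of-means to the marginal contributions of each player. This gives $|x_i-\phi_i|\le\theta a_i$ for all $i$, with $O(n\rho^{-1}\log(n/\delta))$ evaluations.

Let $\Psi(y)=\int_0^y dt/(|t|+\xi)$. For all real $y,z$ and $\tau\ge0$,

$$|z-y|\le\theta(|y|+\xi)\ \Longrightarrow\ |\Psi(z)-\Psi(y)|\le2\theta,\tag{7}$$

$$|\Psi(z)-\Psi(y)|\le\tau\ \Longrightarrow\ |z-y|\le(e^\tau-1)(|y|+\xi).\tag{8}$$

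For (7), note that $|t|+\xi\ge(1-\theta)(|y|+\xi)$ for $t$ between $y$ and $z$. For (8), the bound $|t|\le|y|+|t-y|$ gives $|\Psi(z)-\Psi(y)|\ge\ln\big(1+|z-y|/(|y|+\xi)\big)$.

Take $\gamma(y)=\lfloor\Psi(y)/(6\theta)\rfloor$ and $\eta=r\theta^2/(4+r\theta^2)=\Theta(\rho)$.

Suppose $g_i\ge g_j+2$, and let $M=\max(a_i,a_j)$. Then $\Psi(x_i)-\Psi(x_j)>6\theta$, so $\Psi(\phi_i)-\Psi(\phi_j)>2\theta$ by (7). The contrapositive of (7) now gives $\phi_i-\phi_j>\theta M$. By Lemma 2(b), $\Delta_{ij}$ has mean greater than $\theta M$ and variance at most $4M^2/r$. Cantelli's inequality yields

$$d(i,j)\ge\frac{\theta^2M^2}{\theta^2M^2+4M^2/r}=\eta.$$

Thus (3) holds. Proposition 6 and (7) give $|\Psi(\varphi_i)-\Psi(\phi_i)|\le12\theta+2\theta=\epsilon_1/2$. Since $e^{\epsilon_1/2}-1\le\epsilon_1$, (8) gives (A0). ∎

### B.5 Lower Bounds in Propositions 2 and 3

**The cost of symmetry.** Fix positive integers $k,b$ and a real $c>0$. Split $N$ into a set $A$ of size $kb-1$, players $h_0,\dots,h_{k-1}$, and a remainder $Z$. Define the *address* $t(S)=\lfloor|S\cap A|/b\rfloor$ and the game

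$$v(S)=c\cdot\mathbf 1[h_{t(S)}\in S].$$

The players in $Z$ are null. The address of the predecessor set of $h_t$ is uniform, so $\phi_{h_t}=c/k$ and $\mathbb V[\sigma_{h_t}]\le c^2/k$. A player $i\in A$ changes the address of its predecessor set with probability $(k-1)/(kb-1)\le1/b$, so $\mathbb V[\sigma_i]\le c^2/b$.

**Lemma 6.** *Suppose an estimator satisfies F2 almost surely on every $\{0,c\}$-valued game. Suppose also that on $v$, with positive probability, $\varphi_{h_t}\ne\varphi_z$ for all $t$ and all $z\in Z$. Then its budget is at least $k|Z|$.*

*Proof.* There are finitely many $\{0,c\}$-valued games. So we can fix a random seed for which F2 holds on all of them and the stated event occurs on $v$.

Fix $t$ and $z$. The run on $v$ must evaluate both $C+h_t$ and $C+z$, with different values, for some $C\subseteq N-h_t-z$. Otherwise we could change only unevaluated coalitions so that each of the disjoint pairs $\{C+h_t,C+z\}$ has equal values. The output would be unchanged and would violate F2. This is the usual argument for testers with one-sided error.

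Both coalitions have address $t(C)$, and their values differ only if $t(C)=t$. Let $\mathcal Q_t$ be the family of evaluated coalitions with address $t$. Their indicator vectors span a space that contains $e_{h_t}-e_z$ for every $z\in Z$. These vectors are linearly independent, so $|\mathcal Q_t|\ge|Z|$. The $k$ families $\mathcal Q_t$ are disjoint, which proves the bound. ∎

**Proposition 3.** Take $k=b=\lfloor1/(16\rho)\rfloor$ and $c=\xi\sqrt{k/r}$. Every variance is at most $c^2/k=\xi^2/r$, so $\min_ir_i\ge r$. Since $n\ge\rho^{-2}$, we have $|Z|\ge n-2k^2\ge n/2$.

The errors that (A0) allows for $h_t$ and $z$ sum to

$$\epsilon_1\Big(\frac ck+2\xi\Big)=\frac ck\big(\epsilon_1+2\sqrt{\rho k}\big)\le\frac{3c}{4k}<\phi_{h_t}-\phi_z.$$

So Lemma 6 applies, and the budget is at least $kn/2=\Omega(n/\rho)$. ∎

**Proposition 2, first term.** This is a standard change-of-measure argument and uses no fairness.

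Define random games with independent values as follows. Set $v(S)=1/2$ unless $n/4\le|S|\le3n/4$. On these middle sizes, $v(S)$ is Bernoulli. Its mean is $1/2$ under the law $\mathbb P_0$. Under $\mathbb P_i$, for $i\in N$, its mean is $1/2+7\epsilon$ if $i\in S$ and $1/2-7\epsilon$ otherwise.

By Lemma 2(b),

$$\phi_i-\phi_j=\sum_{C\subseteq N-i-j}\frac{v(C+i)-v(C+j)}{(n-1)\binom{n-2}{|C|}}.$$

This has mean $0$ under $\mathbb P_0$. At least half of the sizes $1,\dots,n-1$ are middle sizes, so it has mean at least $7\epsilon$ under $\mathbb P_i$.

When $|C|+1$ is a middle size, $\binom{n-2}{|C|}\ge2^{n/4-1}$. Hence the coefficients of the random terms are at most $2^{-n/4}$ in absolute value, and their absolute values sum to at most $2$. By Hoeffding's inequality, under each law, all differences $\phi_i-\phi_j$ lie within $\epsilon$ of their means except with probability $n^2\exp(-\epsilon^22^{n/4})\le\delta$.

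Let $E_i$ be the event that $\varphi_i-\varphi_j>3\epsilon$ for all $j\in N-i$. These events are disjoint. Accuracy gives $\mathbb P_i(E_i)\ge1-2\delta\ge3/4$ and $\sum_i\mathbb P_0(E_i)\le2\delta$. Choose $i$ with $\mathbb P_0(E_i)\le2\delta/n$.

Each new evaluation adds at most $4(7\epsilon)^2$ to the Kullback–Leibler divergence of the transcript under $\mathbb P_i$ from that under $\mathbb P_0$. For budget $m$, the chain rule and data processing give

$$196\,\epsilon^2m\ge\frac34\ln\frac n{2\delta}-\ln2.$$

Therefore $m=\Omega(\epsilon^{-2}\log(n/\delta))$.

**Proposition 2, second term.** Let $k=\lfloor1/(3\epsilon)\rfloor$. If $n<4k$, then $n/\epsilon=O(\epsilon^{-2})$ and the first term suffices.

Otherwise use the address game with $b=c=1$. Then $|Z|\ge n/2$ and $\phi_{h_t}-\phi_z=1/k>2\epsilon$. Lemma 6 gives $m\ge kn/2=\Omega(n/\epsilon)$. ∎

### B.6 Proofs of Proposition 4 and Corollary 1

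Set $x_0=0$, and make the following evaluations.

1. Run Star$(N_0)$ $\lceil2\Lambda/\eta\rceil$ times.
2. Sample $\lceil\Lambda/\eta\rceil$ marginal contributions of each player, all independently.
3. Evaluate every prefix of one fixed order of $N$, including $\emptyset$.
4. Run Close$(N_0)$.

This is within the stated budget. Let $\varphi$ be the envelope, which is fair by Lemma 1, and write $\kappa=\|x-\phi\|_\infty$.

*Accuracy of $\varphi$.* Except with probability $(n+1)^2e^{-\Lambda}$, every open arc has $d<\eta$. By Lemmas 4 and 2(b), $i\rightsquigarrow j$ then implies $\phi_i-\phi_j\le\eta$. Hence $\mathrm{lo}_i\ge\phi_i-\kappa-\eta$ and $\mathrm{hi}_i\le\phi_i+\kappa+\eta$.

*Construction of $\psi$.* Let $V=v(N)-v(\emptyset)$. We may assume $\sum_i\varphi_i\le V$. Otherwise, replace $(v,x)$ by $(1-v,-x)$, which reverses all arcs and negates $\phi$, $\varphi$ and $V$.

Let $P=\{i\in N:i\to0\text{ is closed}\}$. For $s\ge0$ and $i\in N_0$, define

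$$\psi_i(s)=\begin{cases}\varphi_i+s,&i\in P,\\ \min(\varphi_i+s,0),&i\notin P.\end{cases}$$

Outside $P$ we have $\varphi_i\le\varphi_0=0$, so $\psi(0)=\varphi$. By Lemma 4, no open arc leaves $P$. Thus $\psi(s)$ is nondecreasing along open arcs and $\psi_0(s)=0$, so $\psi(s)$ is fair.

The sum $\sum_i\psi_i(s)$ is continuous and nondecreasing in $s$. If $P\ne\emptyset$, it is unbounded. If $P=\emptyset$, it reaches $0$. In that case every marginal contribution in step 3 is nonpositive, so $V\le0$. Either way, there is a least $s$ at which the sum equals $V$. Output $\psi=\psi(s)$ for this $s$.

*Accuracy of $\psi$.* Fix $Q\subseteq N$ with $\sum_{i\in N\setminus Q}d(i,0)>\eta(|Q|+1)$. The event $P=Q$ requires step 2 to find no positive marginal contribution outside $Q$. This has probability at most $e^{-\Lambda(|Q|+1)}$. Summing over $Q$ gives at most $e^{-\Lambda}(1+e^{-\Lambda})^n\le3e^{-\Lambda}$. Outside this event,

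$$\sum_{i\in N\setminus P}\max(\phi_i,0)\le\sum_{i\in N\setminus P}d(i,0)\le\eta(|P|+1).$$

Let $s_0=\kappa+3\eta$, so that $\varphi_i+s_0\ge\phi_i+2\eta$ for all $i$. Let $U\supseteq P$ be the set of $i\in N$ with $\psi_i(s_0)=\varphi_i+s_0$. All other players have $\psi_i(s_0)=0$. If $U\ne\emptyset$, then

$$\sum_i\psi_i(s_0)-V\ge2\eta|U|-\eta(|P|+1)\ge0.$$

If $U=\emptyset$, then $P=\emptyset$ and $\sum_i\psi_i(s_0)=0\ge V$.

Hence $s\le s_0$, and $\|\psi-\phi\|_\infty\le\kappa+\eta+s_0=2\kappa+4\eta$. Allowing for both orientations of $v$, the total failure probability is at most $((n+1)^2+6)e^{-\Lambda}\le\delta$. ∎

For Corollary 1, apply Proposition 4 to the pilot of App. B.4, with pilot error and $\eta$ both equal to $\epsilon/6$. When $\epsilon\le1/n$, the total budget is $O(\epsilon^{-2}\log(n/\delta))$. Proposition 2 gives the matching lower bound. ∎

### B.7 Proof of Proposition 5

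Take $\eta=\epsilon/22$, the pilot of App. B.4 with error at most $\eta$, and $\gamma(y)=\lfloor y/(3\eta)\rfloor$. Split the failure probability equally between the pilot and the repair. If the pilot is accurate, (3) holds as in App. B.4.

In that case, a player with $|g_i|\ge2$ has $|\phi_i|\ge2\eta$. By (6), there are at most $n'=\min(n,\lceil\eta^{-2}\rceil)$ such players. If the pilot shows more, output $0$.

Otherwise, run Repair with three changes.

- Omit step 1.
- In step 2, use only $|\ell|\ge3$, and replace $n$ by $n'$ in the definition of $K$.
- Before forming the envelope, delete every arc $i\to j$ with $g_i\ge g_j+2$.

The calls of Separate involve only players with $|g_i|\ge2$. By the proof of Lemma 5, they cost $O(n'\eta^{-1}\log^3(2+n'\eta)\log(n/\delta))$ in total, which is within the stated budget.

Suppose the pilot is accurate and all calls succeed. A deleted arc $i\to j$ has $\phi_i>\phi_j$, so $j\not\succeq i$. The proof of Lemma 1 therefore still shows that the output is fair.

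As in App. B.3, no remaining open path leads from a label at least $\ell+1$ to a label at most $\ell-1$ when $|\ell|\ge3$. So labels drop by at most $6$ along any such path. This gives $|\gamma(\varphi_i)-g_i|\le6$, hence $|\varphi_i-x_i|<21\eta$ and $|\varphi_i-\phi_i|\le\epsilon$. ∎
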